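\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfm}{\textsc{Sfm}}

\title{The Smoothed Complexity of\\ Parametric Submodular Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
Let $f:2^E\to\R$ be submodular, with $|E|=n$, and let $d\in\R^n$. Line search in the extended polymatroid of $f$ along $d$ is governed by the concave envelope $g(\lambda)=\min_S f(S)-\lambda d(S)$. The envelope has at most $n$ breakpoints when $d\ge0$, and can have exponentially many when $d$ has mixed signs. If the entries of $d$ are independent, lie in $[-1,1]$ and have densities at most $\phi$, known bounds on Pareto sets give $O(n^2\phi)$ breakpoints in expectation. This is essentially tight for arbitrary set functions.

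We show that for every submodular $f$, with no assumption on its values, the expected number of breakpoints is
\[
O\bigl(n^{3/2}\sqrt{\phi\log(n\phi)}\bigr),
\]
and we give instances with $\Omega(n^{3/2}\sqrt\phi)$ breakpoints for all polynomially bounded $\phi\ge2$. For any fixed number $k$ of parameters the envelope has $O(n^{k+1/2}\phi^{k/2}\sqrt{\log(n\phi)})$ pieces in expectation, and both exponents are optimal. For noise with bounded hazard rate the count is linear in $n$. In particular, a uniformly random direction on the $\ell_1$-sphere gives at most $2n+1$ breakpoints in expectation. We also determine the smoothed iteration count of the discrete Newton method for submodular line search up to a factor $O(\sqrt{\log n})$.
\end{abstract}
{\small\textbf{\textit{Keywords}} Submodular optimization; Smoothed analysis; Discrete Newton's method}

\section{Introduction}
Let $E=[n]$ with $n\ge2$, let $f:2^E\to\R$ be submodular, and abbreviate $\sum_{e\in S}x_e$ to $x(S)$. When $f\ge0$ and $f(\emptyset)=0$, the origin lies in the extended polymatroid
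\[
P(f)=\{x\in\R^n: x(S)\le f(S)\ \ \forall S\subseteq E\},
\]
and the line search problem along $d\in\R^n$ asks for $\lambda^\star=\max\{\lambda:\lambda d\in P(f)\}$. This number is the largest zero of
\begin{equation}\label{eq:env}
g(\lambda)=\min_{S\subseteq E}\ f(S)-\lambda d(S).
\end{equation}
More generally, for a matrix $D\in\R^{n\times k}$ with rows $D_e$, put $D(S)=\sum_{e\in S}D_e$ and
\begin{equation}\label{eq:envk}
g(\lambda)=\min_{S\subseteq E}\ f(S)-\lambda^\top D(S),\qquad\lambda\in\R^k.
\end{equation}
We call a set a \emph{piece} if it is the unique minimizer for some $\lambda$, and write $N$ for the number of pieces. For $k=1$, this number controls both the discrete Newton method and the cost of computing the whole envelope.

Gupta and Zhu \cite{GZ} solve line search in weakly polynomial time when $f$ and $d$ are integral. Integrality keeps the ratios $f(S)/d(S)$ apart, which lets them round an approximate answer. It also gives $N\le\|d\|_1+1$. In applications such as Frank--Wolfe methods, however, $f$ has been shifted by a fractional iterate and $d$ is a real vector. We ask how far noise in the direction can replace integrality:
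\begin{quote}
How large is $N$ if $f$ is an arbitrary real submodular function and only the direction is perturbed?
\end{quote}
We use the model of Beier and V\"ocking \cite{BV}. For $\phi\ge1$, a random vector or matrix is \emph{$\phi$-smooth} if its entries are independent, lie in $[-1,1]$, and have densities bounded by $\phi$. An adversary chooses $f$ and the densities.

\subsection{Related Work}
For $d\ge0$ the pieces are nested, so $N\le n+1$ \cite{Topkis,GGT}. Without monotonicity, exponential examples for parametric minimum cut go back to Carstensen \cite{Carstensen} and Mulmuley \cite{Mulmuley}. With two parameters, even monotone instances can have exponentially many pieces \cite{ALM}. Goemans, Gupta and Jaillet \cite{GGJ} proved that the discrete Newton method nevertheless solves line search in $O(n^2)$ iterations for every $d$. Each iteration is one submodular function minimization (\sfm).

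The best smoothed bounds we know of that apply to \eqref{eq:envk} do not use submodularity. Every piece is Pareto optimal for $f$ and the columns of $D$, taken with suitable signs. For an arbitrary set function $f$ and a $\phi$-smooth $D$, the expected number of Pareto optima is $O(n^2\phi)$ when $k=1$ \cite{BRV}. For fixed $k$ it is $O(n^{2k}\phi^{k(k+1)/2})$ \cite{MO}, and $O(n^{2k}\phi^k)$ if the densities are quasiconcave \cite{BR}. For $k=1$ and polynomially bounded $\phi$ there is a lower bound of $\Omega(n^2\phi^{1-\Theta(1/\phi)})$ \cite{BRlow}, and it carries over to pieces of arbitrary set functions.\footnote{Replace the adversarial objective by $\omega^{\mathrm{rank}(S)}$, ranking infeasible sets last. For large $\omega$, a Pareto optimal set $S$ is the unique minimizer at $\lambda=\omega^{\mathrm{rank}(S)+1/2}$.} A polynomial improvement therefore has to use the structure of $f$.

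Shadow bounds such as those of Kelner and Nikolova \cite{KN} concern a different model, in which all objectives are linear and random. The same is true of the analysis of the simplex method by Bach and Huiberts \cite{BH}, where the constraints are perturbed and a square-root dependence on the noise also appears. Sharma \cite{Sharma} bounds the number of changes of an optimal cut when the edge weights are exponentials of random distances.

\subsection{Contribution}
We prove that $\Ex N=O(n^{3/2}\sqrt{\phi\log(n\phi)})$ for one $\phi$-smooth direction, and extend the bound to any fixed number of directions. Table~\ref{tab} compares the results with earlier work. For $k=1$ and polynomially bounded $\phi$, our upper and lower bounds differ by $O(\sqrt{\log n})$. For $k\ge2$ they differ by $n^{o(1)}$ when $n\le\phi\le n^{O(1)}$, and we do not determine the order for smaller $\phi$.

The upper bound rests on one structural fact. Each element has a list of at most $2n$ numbers that depends only on $f$, and every breakpoint can be charged to an element that changes sides there and to a number in its list. That number locates the scale of $\lambda$. As a result, few breakpoints change the slope by a small amount. Few change it by a large amount either, since the total change is $\|d\|_1$.

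Three ingredients are borrowed. Conditioning on all but a few coefficients is standard in this model \cite{BV,BRV}. The estimate for unions of intersections in Lemma~\ref{lem:scales} is the one used to approximate submodular functions by directed cuts \cite{DDSSS}, and is close to the ring family argument of \cite{GGJ}. Section~\ref{sec:hazard} uses a fractional form of the self-bounding property of submodular functions \cite{Vondrak}.

\begin{table}[t]
\centering\footnotesize
\caption{Expected number of pieces. The number $k$ of directions is fixed, and the lower bounds assume $2\le\phi\le n^{O(1)}$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{|l|l|X|l|l|}
\hline
\textbf{Reference}&\textbf{Function}&\textbf{Directions}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline
\cite{BRV,BRlow}&arbitrary&one, $\phi$-smooth&$O(n^2\phi)$&$\Omega(n^2\phi^{1-\Theta(1/\phi)})$\\\hline
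\cite{MO}&arbitrary&$k$, $\phi$-smooth&$O(n^{2k}\phi^{k(k+1)/2})$&\\\hline
\cite{BR}&arbitrary&$k$, quasiconcave&$O(n^{2k}\phi^k)$&\\\hline
\textbf{This work}&submodular&one, $\phi$-smooth&$O(n^{3/2}\sqrt{\phi\log(n\phi)})$&$\Omega(n^{3/2}\sqrt\phi)$\\\hline
\textbf{This work}&submodular&$k$, $\phi$-smooth&$O(n^{k+1/2}\sqrt{\phi^k\log(n\phi)})$&$n^{k+1/2-o(1)}\phi^{k/2}$, $\phi\ge n$\\\hline
\textbf{This work}&submodular&one, Laplace noise of scale $\sigma\le1$&$O(n/\sigma)$&$\Omega(n/\sigma)$, $\frac1n\le\sigma\le\frac18$\\\hline
\end{tabularx}
\end{table}

Section~\ref{sec:one} treats one direction and Section~\ref{sec:many} treats several. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:hazard} proves the linear bound, and Section~\ref{sec:newton} applies the results to line search.

\section{Preliminaries}
The minimizers of a submodular function are closed under union and intersection. If the function vanishes at $\emptyset$, its Lov\'asz extension is convex and positively homogeneous, agrees with the function on indicator vectors, and has the same minimum over the unit cube \cite{Fujishige}.

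Adding a constant to $f$ does not change the pieces. In the upper bounds we therefore assume $\min f=0$, attained at a set $S^\circ$. Comparing a minimizer $S$ at $\lambda$ with $S^\circ$ gives
\begin{equation}\label{eq:size}
f(S)\le\|\lambda\|_\infty\sum_{e,j}|D_{ej}|.
\end{equation}

The entries of $D$ will always be independent and have densities, so the vectors $D(S)$ are almost surely distinct. A point $\lambda$ is a \emph{vertex} if the vectors $D(S)$ of its minimizers affinely span $\R^k$. For $k=1$ the vertices are the $N-1$ breakpoints.

\begin{lemma}\label{lem:generic}
Almost surely, every vertex $\lambda\ne0$ has minimizers $S_0\subsetneq\dots\subsetneq S_k$ with the following properties, where $A_i=S_i\setminus S_{i-1}$. The vectors $D(A_i)$ are linearly independent, and every minimizer is the union of $S_0$ and some of the $A_i$. In particular, for $k=1$ a nonzero breakpoint has exactly two minimizers, and they are nested.
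\end{lemma}
\begin{proof}
Take a maximal chain $S_0\subsetneq\dots\subsetneq S_m$ of minimizers. Any minimizer $S$ lies between $S_0$ and $S_m$, and the minimizer $(S\cup S_{i-1})\cap S_i$ equals $S_{i-1}$ or $S_i$. So $S$ has the stated form, and the vectors $D(A_i)$ span $\R^k$. Thus $k$ of the equations $\lambda^\top D(A_i)=f(S_i)-f(S_{i-1})$ determine $\lambda$. If $m>k$, a further equation involves a disjoint set of rows of $D$. As $\lambda\neq0$, it holds with probability zero. There are finitely many chains.
\end{proof}

For example, let $f(\emptyset)=0$, $f(\{1\})=3$, $f(\{2\})=f(\{1,2\})=1$ and $d=(2,-1)$. The breakpoints are $-1,1,2$, and the pieces in order are $\{2\},\emptyset,\{1,2\},\{1\}$. Consecutive pieces are nested, although the four do not form a chain.

We count vertices with the area formula \cite[Section 3.3]{EG}. If $\theta:\Omega\to\R^k$ is continuously differentiable on an open set $\Omega\subseteq\R^k$, the set $\Lambda\subseteq\Omega$ is Borel, and $\xi$ is a random vector with density $\psi$, then
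\begin{equation}\label{eq:area}
\Ex\,\#\{\lambda\in\Lambda:\theta(\lambda)=\xi\}=\int_\Lambda\psi(\theta(\lambda))\,|\det\nabla\theta(\lambda)|\,\mathrm d\lambda.
\end{equation}

Finally, the discrete Newton method applies when $f\ge0$, $f(\emptyset)=0$ and $d$ has a positive entry. It starts at some $\lambda_0\ge\lambda^\star$. In iteration $i$ it finds a minimizer $S$ at $\lambda_i$, stops if $g(\lambda_i)=0$, and otherwise sets $\lambda_{i+1}=f(S)/d(S)$.

\section{Breakpoints along One Direction}\label{sec:one}
We begin with the lists described in the introduction. The proof of the upper bound needs the element $u$ below to be one on which the two sets differ.

\begin{lemma}\label{lem:scales}
Let $f\ge0$ be submodular. There are sets $\C(u)$, $u\in E$, each consisting of at most $2n$ positive numbers, with the following property. If $S$ and $T$ are nested, in either order, and $f(S)>f(T)$, then some $u\in S\triangle T$ and $c\in\C(u)$ satisfy
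\[
\frac{f(S)-f(T)}{n^2}\le c\le f(S).
\]
\end{lemma}
\begin{proof}
For $u,v\in E$, let $X_{uv}$ minimize $f$ over the sets that contain $u$ and, if $v\ne u$, avoid $v$. Put the positive numbers among $f(X_{uv})$, $v\in E$, into $\C(u)$. Suppose that $T\subset S$, and define
\[
W=\bigcup_{u\in S\setminus T}\ \ \bigcap_{v\in(E\setminus S)\cup\{u\}}X_{uv}.
\]
Then $S\setminus T\subseteq W\subseteq S$, so $W\cup T=S$. Since $f$ is nonnegative and submodular, both $f(X\cup Y)$ and $f(X\cap Y)$ are at most $f(X)+f(Y)$. Hence
\[
f(S)-f(T)\le f(W)-f(W\cap T)\le f(W)\le\sum f(X_{uv}),
\]
where the sum runs over the at most $n^2$ pairs used in $W$. Each term is at most $f(S)$, because $S$ is feasible in the definition of $X_{uv}$. The largest term is the required $c$.

For $S\subset T$, apply the same argument to the submodular function $X\mapsto f(E\setminus X)$. This adds at most $n$ numbers to each list.
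\end{proof}

Next we fix an element $u$ and describe the value of $d_u$ at which it changes sides. For $\lambda\ne0$ let
\[
\theta_u(\lambda)=\frac1\lambda\Bigl(\min_{S\ni u}\bigl[f(S)-\lambda d(S\setminus\{u\})\bigr]-\min_{S\not\ni u}\bigl[f(S)-\lambda d(S)\bigr]\Bigr).
\]
The best set containing $u$ ties with the best set avoiding $u$ exactly when $d_u=\theta_u(\lambda)$. Let $\Omega_u$ be the open set of $\lambda\neq0$ at which both minima are attained uniquely, say by $S^1$ and $S^0$. Neither $\theta_u$ nor $\Omega_u$ depends on $d_u$. On $\Omega_u$, the function $\theta_u$ is locally a constant plus $(f(S^1)-f(S^0))/\lambda$, so
\begin{equation}\label{eq:deriv}
|\theta_u'(\lambda)|=\frac{|f(S^1)-f(S^0)|}{\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:main}
Let $f$ be submodular, and let the entries of $d$ be independent real random variables with densities at most $\phi$. For $0<\eta\le L$,
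\[
\Ex\bigl[N\cdot\one\{\|d\|_1\le L\}\bigr]\le2+\frac L\eta+4n^2\phi\eta\Bigl(1+\ln\frac{n^2L}\eta\Bigr).
\]
\end{lemma}
\begin{proof}
Assume $\|d\|_1\le L$. The number $N$ is at most two more than the number of nonzero breakpoints. The slope of $g$ drops by $\|d\|_1$ in total, so it drops by more than $\eta$ at no more than $L/\eta$ breakpoints.

Consider any other breakpoint $\lambda\ne0$. By Lemma~\ref{lem:generic} it has exactly two minimizers $S$ and $T$, which are nested. Name them so that
\[
0<f(S)-f(T)=|\lambda|\,|d(S)-d(T)|\le|\lambda|\eta.
\]
Label the breakpoint with a pair $(u,c)$ given by Lemma~\ref{lem:scales}. Since $u\in S\triangle T$, we have $\lambda\in\Omega_u$ and $\theta_u(\lambda)=d_u$. By \eqref{eq:size} and \eqref{eq:deriv}, $\lambda$ belongs to
\[
\Lambda_{u,c}=\Bigl\{\lambda\in\Omega_u:\ |\lambda|\ge\frac cL,\quad|\theta_u'(\lambda)|\le\min\Bigl(\frac\eta{|\lambda|},\frac{n^2c}{\lambda^2}\Bigr)\Bigr\}.
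\]
This set does not depend on $d_u$. Condition on the other entries and apply \eqref{eq:area}. The expected number of solutions of $\theta_u(\lambda)=d_u$ in $\Lambda_{u,c}$ is at most
\[
2\phi\int_{c/L}^\infty\min\Bigl(\frac\eta\lambda,\frac{n^2c}{\lambda^2}\Bigr)\mathrm d\lambda=2\phi\eta\Bigl(1+\ln\frac{n^2L}\eta\Bigr).
\]
There are at most $2n^2$ labels.
\end{proof}

Taking $L=n$ and $\eta=(n\phi\ln(2n\phi))^{-1/2}$ gives the main result of this section.

\begin{theorem}\label{thm:one}
For every submodular $f$ and every $\phi$-smooth $d$, we have $\Ex N=O\bigl(n^{3/2}\sqrt{\phi\log(n\phi)}\bigr)$.
\end{theorem}

\section{Pieces for Several Directions}\label{sec:many}
With $k$ directions, the volume of a simplex plays the role of the drop in slope. Only one link of the chain in Lemma~\ref{lem:generic} needs a number from a list, so the lists cost one factor of $n$ for every $k$.

\begin{theorem}\label{thm:many}
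Fix $k$. For every submodular $f$ and every $\phi$-smooth $D\in\R^{n\times k}$,
\[
\Ex N=O\bigl(n^{k+1/2}\phi^{k/2}\sqrt{\log(n\phi)}\bigr).
\]
\end{theorem}
\begin{proof}
We use induction on $k$, starting from Theorem~\ref{thm:one}. We may assume $n\ge k$, so that $D$ has rank $k$ almost surely.

\emph{Reduction to vertices.} The parameters at which a given piece is a minimizer form a full-dimensional polyhedron. It contains no line, because $D$ has rank $k$, and its extreme points are vertices. If its only extreme point is $0$, it is a cone, and its interior meets one of the hyperplanes $\lambda_k=\pm1$. The set is then a piece for the first $k-1$ columns and one of the two submodular functions $S\mapsto f(S)\mp\sum_{e\in S}D_{ek}$. Conditioning on the last column, we bound the number of these pieces by induction. Every other piece is a minimizer at a nonzero vertex, which has at most $2^k$ minimizers by Lemma~\ref{lem:generic}. It remains to count nonzero vertices.

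For such a vertex take the chain from Lemma~\ref{lem:generic}. Let $H$ be the matrix with rows $D(A_i)$, and let $\Delta=|\det H|>0$. Fix $\eta\in(0,1]$.

\emph{Vertices with $\Delta>\eta$.} The simplex with corners $D(S_0),\dots,D(S_k)$ has volume $\Delta/k!$. If $S$ is a minimizer at $\lambda$ and $S'$ is one at $\lambda'$, adding the two optimality inequalities gives
\[
(\lambda-\lambda')^\top(D(S)-D(S'))\ge0.
\]
So the simplices of distinct vertices have disjoint interiors. They lie in a box with sides at most $n$. Hence at most $k!\,n^k/\eta$ vertices have $\Delta>\eta$.

\emph{Vertices with $\Delta\le\eta$.} Permuting and negating columns preserves $\phi$-smoothness. At the cost of a factor $2k$, we may count only vertices with $\lambda_1=\|\lambda\|_\infty$. We have $H\lambda=\gamma$, where $\gamma_i=f(S_i)-f(S_{i-1})$, so Cramer's rule gives
\[
0<\lambda_1\Delta\le k!\,n^{k-1}\|\gamma\|_\infty.
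\]
Apply Lemma~\ref{lem:scales} to $S_{i-1}$ and $S_i$ for an index $i$ that maximizes $|\gamma_i|$. This yields $u_i\in A_i$ and $c\in\C(u_i)$. Using \eqref{eq:size}, we get
\begin{equation}\label{eq:window}
\lambda_1\ge\frac c{kn},\qquad\Delta\le\min\Bigl(\eta,\frac{k!\,n^{k+1}c}{\lambda_1}\Bigr).
\end{equation}
Choose $u_j\in A_j$ arbitrarily for $j\ne i$, and label the vertex with $(u_1,\dots,u_k,c)$. There are at most $2kn^{k+1}$ labels.

Fix a label. Let $U=\{u_1,\dots,u_k\}$ and $\xi=(D_{u_11},\dots,D_{u_k1})$. Let $D'$ be $D$ with these $k$ entries set to zero, and condition on $D'$. Define
\[
g_j(\lambda)=\min\bigl\{f(S)-\lambda^\top D'(S):S\cap U=\{u_1,\dots,u_j\}\bigr\}\qquad(0\le j\le k),
\]
and let $\theta$ have coordinates $\theta_j=(g_j-g_{j-1})/\lambda_1$ for $j\in[k]$. This map is smooth on the open set where $\lambda_1>0$ and all $k+1$ minima are attained uniquely.

At a vertex with the given label, Lemma~\ref{lem:generic} shows that $S_j$ is the unique minimizer for $g_j$. The ties between the $S_j$ say that $\theta(\lambda)=\xi$. Moreover, at that point
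\[
\nabla\theta_j(\lambda)=-\frac{D'(A_j)+(\theta_j(\lambda),0,\dots,0)}{\lambda_1}=-\frac{D(A_j)}{\lambda_1},
\]
so $\Delta=\lambda_1^k|\det\nabla\theta(\lambda)|$. With this expression substituted for $\Delta$, the conditions \eqref{eq:window} and $\lambda_1=\|\lambda\|_\infty$ define a set of parameters that does not depend on $\xi$. By \eqref{eq:area}, the expected number of vertices with this label is at most
\[
\phi^k\int_{c/(kn)}^\infty\frac{(2\lambda_1)^{k-1}}{\lambda_1^k}\min\Bigl(\eta,\frac{k!\,n^{k+1}c}{\lambda_1}\Bigr)\mathrm d\lambda_1=O\Bigl(\phi^k\eta\log\frac n\eta\Bigr).
\]

The expected number of nonzero vertices is therefore $O(n^k/\eta+n^{k+1}\phi^k\eta\log(n/\eta))$. Choose $\eta=(n\phi^k\ln(2n\phi))^{-1/2}$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:lower}
The functions in this section depend on a large integer $\omega$. We show that, for almost every fixed $D$, some count is at least $X(D)$ once $\omega$ is large enough. By Fatou's lemma, a single $\omega$ chosen independently of $D$ then makes the expected count at least $\frac12\Ex X$. A construction may use fewer than $n$ elements, since adding elements on which $f$ does not depend cannot decrease $N$.

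\subsection{Large perturbations}
Take elements $a_1,\dots,a_p,b_1,\dots,b_m$. For $i=1,\dots,p$ in turn, list the conditions
\[
a_i\in S\Rightarrow b_1\in S,\quad\dots,\quad a_i\in S\Rightarrow b_m\in S,\quad a_i\notin S.
\]
Number all the conditions $1,2,\dots$ in this order, and let $f(S)$ be the sum of $\omega^{-t}$ over the conditions $t$ that $S$ violates. This is a directed cut function with a sink. It is submodular and nonnegative, and $f(\emptyset)=0$.

\begin{lemma}\label{lem:cut}
Let $d$ have distinct subset sums. Put $J=\{j:d_{b_j}<0\}$ and $I=\{i:d_{a_i}>\sum_{j\in J}|d_{b_j}|\}$. For large $\omega$, the discrete Newton method started at $\lambda_0=1$ visits at least $|I||J|$ pieces.
\end{lemma}
\begin{proof}
Assume $I\ne\emptyset$. Let $\mathcal R_t$ be the family of sets satisfying the first $t$ conditions, and let $Z_t$ maximize $d$ over $\mathcal R_t$. Since $f\to0$ as $\omega\to\infty$, the unique minimizer at $\lambda_0$ is $Z_0$, and its value is negative.

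Suppose the method has just found $Z=Z_{t-1}$ with negative value, where $Z_t\ne Z$ and $d(Z_t)>0$. Then $f(Z)=(1+o(1))\omega^{-t}$. At the next parameter $\lambda=f(Z)/d(Z)$,
\[
\omega^t\bigl(f(S)-\lambda d(S)\bigr)\longrightarrow
\begin{cases}
+\infty,&S\notin\mathcal R_{t-1},\\
1-d(S)/d(Z)\ge0,&S\in\mathcal R_{t-1}\setminus\mathcal R_t,\\
-d(S)/d(Z),&S\in\mathcal R_t.
\end{cases}
\]
So $Z_t$ is the unique minimizer, with negative value. The method therefore visits every $Z_t$ with $d(Z_t)>0$.

Let $t$ be the condition $a_i\in S\Rightarrow b_j\in S$, with $i\in I$ and $j\in J$. Then $Z_t$ consists of $b_1,\dots,b_j$ and all elements with positive $d$ other than $a_1,\dots,a_{i-1}$. These $|I||J|$ sets are distinct and have $d(Z_t)>0$.
\end{proof}

Now let $n\ge8$ and $2\le\phi\le n$. Put $m=\lfloor n/2\rfloor$, $p=n-m$ and $\epsilon=1/(2\sqrt{n\phi})$. Draw $d_{a_i}$ uniformly from $[1/2,1]$ and $d_{b_j}$ uniformly from $[-\epsilon,1/\phi-\epsilon]$. Each $j$ lies in $J$ with probability $\epsilon\phi$. Given this event, the expectation of $\sum_{j'\in J}|d_{b_{j'}}|$ is at most $\epsilon+m\epsilon^2\phi\le1/4$, so $I=[p]$ with conditional probability at least $1/2$. Hence
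\begin{equation}\label{eq:lowsmall}
\Ex\,|I||J|\ge pm\epsilon\phi/2=\Omega(n^{3/2}\sqrt\phi).
\end{equation}

\subsection{Small perturbations}
For $\phi\ge n$ we use a counter, in the spirit of the exponential examples in \cite{Carstensen,Mulmuley}, and keep track of how much noise it tolerates.

Given positive integers $r,s,p$, put $w_\ell=(8r+1)^{-\ell}$ and $\delta=w_s/8$. The ground set $Y$ has two kinds of elements.
\begin{itemize}
\item For $\ell\in[s]$ and $j\in[r]$, the elements $a_{\ell j}$ and $b_{\ell j}$ have level $\ell$, weight $w(e)=w_\ell$ and threshold $\tau_e=1+(j-\frac12)w_\ell$.
\item There are $p$ \emph{light} elements, with level $s+1$, weight $w(e)=\delta/p$ and threshold $\tau_e=1$.
\end{itemize}
The $b_{\ell j}$ are \emph{negative}, with $\bar d_e=-w(e)$. All other elements are \emph{positive}, with $\bar d_e=w(e)$. Given $X\subseteq Y$, a positive element is \emph{on} if it lies in $X$, and a negative element is on if it does not. Let $x_e\in\{0,1\}$ indicate that $e$ is on. Let $\mathcal P$ be the set of pairs $(e,e')$ on different levels with $e$ positive and $e'$ negative, and define
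\[
q(X)=\sum_{e\in Y}w(e)\tau_ex_e+\sum_{(e,e')\in\mathcal P}w(e)w(e')x_ex_{e'}.
\]
Each product $x_ex_{e'}$ is the cut function of an arc, so $q$ is submodular. The total weight $w(Y)$ is below $1/2$ and $\tau_e\le9/8$. Thus the marginal values of $e$ are at most $2w(e)$ in absolute value, and $0\le q\le1$.

For $y\in\{0,\dots,r\}^s$ let $t_y=1+\sum_\ell w_\ell y_\ell$. The \emph{window} of $y$ is $[t_y-\delta,t_y+\delta]\subset[1/2,2]$.

\begin{lemma}\label{lem:counter}
Let $t$ lie in the window of $y$, and let $\zeta:2^Y\to\R$ have all marginal values less than $\delta^2/p$ in absolute value. In every minimizer of $q-t\bar d+\zeta$, the elements $a_{\ell j}$ and $b_{\ell j}$ are on exactly when $j\le y_\ell$. The light elements are all off if $t=t_y-\delta$, and all on if $t=t_y+\delta$.
\end{lemma}
\begin{proof}
Suppose the claim holds on levels $1,\dots,\ell-1$. Turning on $a_{\ell j}$ or $b_{\ell j}$ changes $q-t\bar d$ by
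\[
w_\ell\bigl((j-\tfrac12-y_\ell)w_\ell+\beta\bigr),\qquad\text{where}\quad|\beta|\le r\sum_{\ell<\ell'\le s}w_{\ell'}+\delta+|t-t_y|\le\tfrac38w_\ell.
\]
This change has the sign of $j-\frac12-y_\ell$ and absolute value at least $w_\ell^2/8\ge\delta^2/p$, so $\zeta$ cannot reverse its sign. This proves the first claim by induction. Turning on a light element then changes $q-t\bar d$ by $(\delta/p)(t_y-t)$, which gives the second.
\end{proof}

The light elements are thus switched on anew in each of $(r+1)^s$ windows. We gain another factor of $n$ by running the counter at many scales of $\lambda$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\ge1$ and $k\ge1$, and let $n$ be large. There are a submodular $f$ and a $\phi$-smooth $D\in\R^{n\times k}$ such that
\begin{enumerate}
\item[(a)] $\Ex N=\Omega(n^{3/2}\sqrt\phi)$, if $k=1$ and $2\le\phi\le n^\alpha$;
\item[(b)] $\Ex N\ge n^{k+1/2-o(1)}\phi^{k/2}$, if $k\ge2$ and $n\le\phi\le n^\alpha$.
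\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut} and \eqref{eq:lowsmall} we may assume $\phi\ge n$. Each entry of $D$ will be a nominal value in $[-9,9]$ plus independent uniform noise in $[-\rho,\rho]$, where $\rho=5/\phi$. Then $D/10$ is $\phi$-smooth and has the same pieces. Nominal values are zero unless specified.

Let $s=\lceil\alpha\rceil$, let $p=\lfloor\kappa n\rfloor$ for a small constant $\kappa=\kappa(\alpha,k)>0$, and let $r$ be the largest integer with
\[
1280\,kp\,(8r+1)^{2s}<\phi,\qquad\text{that is,}\qquad4k\rho<\delta^2/p.
\]
Then $1\le r\le\sqrt n$, and maximality gives $(r+1)^s=\Omega(\sqrt{\phi/n})$.

\emph{Repeating the counter.} Put $q^-(X)=1+2w(Y\setminus X)$ and $q^+(X)=1+q(X)+2w(X)$. Both are submodular with values in $[1,3]$. The first is nonincreasing, the second is nondecreasing, and their sum is $q$ plus a constant. Add elements $u_i,v_i$ for $i\in[p]$, and set
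\[
f(S)=\sum_{i=1}^p\omega^i\Bigl(\one\{u_i\in S\}\,q^-(S\cap Y)+\one\{v_i\notin S\}\,q^+(S\cap Y)\Bigr).
\]
The monotonicity of $q^-$ and $q^+$ makes each term submodular. In the first column, the nominal values are $\bar d$ on $Y$, $9$ on each $u_i$, and $-9$ on each $v_i$. So far we have used $2rs+3p\le n/2$ elements.

Let $\lambda=\omega^i\mu$, where $i\in[p]$ and $\mu=t_1(1,t_2,\dots,t_k)$ with all $t_j\in[1/2,2]$. The noise changes each $\mu^\top D_e$ by at most $4k\rho$. Divide the objective by $\omega^i$ and let $\omega\to\infty$. The limit is $+\infty$ unless $u_{i'}\notin S$ and $v_{i'}\in S$ for all $i'>i$. In that case it is
\[
\one\{u_i\in S\}\,q^-(S\cap Y)+\one\{v_i\notin S\}\,q^+(S\cap Y)-\mu^\top D(S).
\]
Since $9t_1-4k\rho>3$, every minimizer of the limit has $u_{i'}\in S$ and $v_{i'}\notin S$ for all $i'\le i$. So $S$ determines $i$, and $S\cap Y$ is described by Lemma~\ref{lem:counter} with $t=t_1$. If $t_1$ is in the window of $y$, then $S$ also determines $y$, and the gain from including a light element $z$ is $\mu^\top D_z-w(z)t_y$.

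For $k=1$, these $p$ gains change sign inside the window, at almost surely distinct points. This gives $p+1$ unique minimizers of the limit for each pair $(i,y)$. All of them are pieces once $\omega$ is large. Their total number is at least $p^2(r+1)^s=\Omega(n^{3/2}\sqrt\phi)$, which proves (a).

\emph{The other parameters.} For each $j=2,\dots,k$ we add counters that respond to the ratio $t_j=\lambda_j/\lambda_1$, and so work at every scale. Let $q'$ be the counter with parameters $(r',s',1)$, and mark its data with primes. Here $s'=\lceil\sqrt{\ln n}\,\rceil$, and $r'$ is the largest integer with $2k\rho|Y'|<\delta'^2$. Then $1\le r'\le n^{o(1)}$ and $(r'+1)^{s'}\ge n^{-o(1)}\sqrt\phi$. Expanding the products gives
\[
q'(X)=q'(\emptyset)+\pi(X)-\sum_{(e,e')\in\mathcal P'}w'(e)w'(e')\one\{e,e'\in X\}
\]
for a vector $\pi$ with entries in $[-1,1]$.

A \emph{block} for column $j$ consists of a fresh copy of $Y'$ and an element $o_{ee'}$ for each pair in $\mathcal P'$. An element $e\in Y'$ has nominal value $-\pi_e$ in column $1$ and $\bar d'_e$ in column $j$. The element $o_{ee'}$ has nominal value $w'(e)w'(e')$ in column $1$. We add to $f$ the cut functions of the arcs $o_{ee'}\to e$ and $o_{ee'}\to e'$, with weight $\omega^{p+1}$. A block has $n^{o(1)}$ elements, so there is room for $m=n^{1-o(1)}$ blocks for each column.

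Divide the objective on a block by $\lambda_1$. The noise now contributes at most $2k\rho$ per element, which is less than every $w'(e)w'(e')$. In the limit no arc may be cut, so a minimizer contains $o_{ee'}$ exactly when it contains $e$ and $e'$. Up to a constant, what remains is $q'-t_j\bar d'+\zeta$, where $\zeta$ has marginal values at most $2k\rho|Y'|<\delta'^2$. Lemma~\ref{lem:counter} therefore applies to each block.

Fix $i$ and a window for each of $t_1,\dots,t_k$. In the resulting region of $\mu$, the minimizer is determined by the states of the light elements. The gain from including a light element, together with its elements $o_{ee'}$ if it has any, is an affine function of $\mu$. There are $p$ such functions for column $1$ and $m$ for each other column. Those for column $j$ are negative when $t_j$ is at the lower end of its window and positive at the upper end. By the Poincar\'e--Miranda theorem, any choice of one function per column has a common zero in the interior of the region.

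The gradients of these functions are sums of disjoint sets of rows of $D$. So almost surely any $k$ gradients are independent, and no $k+1$ functions vanish at a common nonzero point. We have found $pm^{k-1}$ distinct simple vertices of a hyperplane arrangement. For a generic linear functional, each is the lowest point of a different cell. Each of these cells meets the region and gives a piece for large $\omega$. Different choices of $i$ and of the windows give different pieces, so their number is at least
\[
p^2(r+1)^s\bigl(m(r'+1)^{s'}\bigr)^{k-1}\ge n^{k+1/2-o(1)}\phi^{k/2}.\qedhere
\]
\end{proof}

\section{A Linear Bound for Noise with Bounded Hazard Rate}\label{sec:hazard}
For constant $\phi$, the bound \eqref{eq:lowsmall} comes from entries that land close to the end of their support. There the density is much larger than the tail probability. When this cannot happen, the number of pieces is linear.

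\begin{theorem}\label{thm:hazard}
Let $f$ be submodular, and let the entries $d_e$ be independent with densities $\psi_e$. Let $Q=\prod_eQ_e$ be a product of intervals such that
\[
\psi_e(x)\le h\cdot\min\{\Pr(d_e<x),\Pr(d_e>x)\}\qquad\text{for all }e\in E,\ x\in Q_e.
\]
Then $\Ex[N\cdot\one\{d\in Q\}]\le2+2h\,\Ex\|d\|_1$.
\end{theorem}
\begin{proof}
Write $S_\lambda$ for the minimizer at $\lambda$ when it is unique. A nonzero breakpoint has \emph{type} $(S,A)$ if its minimizers are $S$ and $S\triangle A$, where $\gamma_{S,A}:=f(S)-f(S\triangle A)>0$. By Lemma~\ref{lem:generic}, we need only consider types with $A\subseteq S$ or $A\cap S=\emptyset$.

Let $\mathcal E_{u,S}(\lambda)$ be the event that $S$ is the unique minimizer at $\lambda$ among the sets that agree with $S$ on $u$. It depends only on the vector $d_{-u}$ of the entries other than $d_u$. For $u\in A$ put
\[
\nu^u_{S,A}(\lambda)=\Ex\Bigl[\psi_u(\theta_u(\lambda))\cdot\one\{(\theta_u(\lambda),d_{-u})\in Q\}\cdot\one\{\mathcal E_{u,S}(\lambda)\cap\mathcal E_{u,S\triangle A}(\lambda)\}\Bigr].
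\]
By \eqref{eq:area} and \eqref{eq:deriv}, the expected number of breakpoints of type $(S,A)$ in a Borel set $\Lambda$, counted only when $d\in Q$, equals
\[
\int_\Lambda\gamma_{S,A}\,\nu^u_{S,A}(\lambda)\,\lambda^{-2}\,\mathrm d\lambda.
\]
This number does not depend on $u$. So the functions $\nu^u_{S,A}$, $u\in A$, agree almost everywhere, and we call them $\nu_{S,A}$.

The events $\mathcal E_{u,S\triangle A}(\lambda)$ for different $A\ni u$ are disjoint. On $\mathcal E_{u,S}(\lambda)$, we have $S_\lambda=S$ exactly when $d_u$ lies on a specified side of $\theta_u(\lambda)$. The hypothesis on $\psi_u$ therefore gives, for almost every $\lambda$ and all $S$ and $u$,
\begin{equation}\label{eq:pack}
\sum_{A\ni u}\nu_{S,A}(\lambda)\le b,\qquad\text{where }b=h\Pr(S_\lambda=S).
\end{equation}

Fix $S$ and such a $\lambda$. On the subsets of $S$, the function $A\mapsto f(S\triangle A)-f(S)$ is submodular, vanishes at $\emptyset$, and is at least $-f(S)$. Let $F$ be its Lov\'asz extension, and let $x=\sum\nu_{S,A}\one_A$, summed over the types with $A\subseteq S$. By \eqref{eq:pack} we have $x\in[0,b]^S$. Convexity and homogeneity give
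\[
-\sum_{A\subseteq S}\nu_{S,A}\gamma_{S,A}=\sum_{A\subseteq S}\nu_{S,A}F(\one_A)\ge F(x)\ge-bf(S).
\]
The same holds for the types with $A\subseteq E\setminus S$. Summing over $S$ and integrating, we find that the expected number of nonzero breakpoints on $\{d\in Q\}$ is at most
\[
2h\,\Ex\int_\R f(S_\lambda)\,\lambda^{-2}\,\mathrm d\lambda.
\]
For $\lambda>0$, the continuous function $g(\lambda)/\lambda$ has derivative $-f(S_\lambda)/\lambda^2$ away from breakpoints, and its values lie between $-\max_Sd(S)$ and $-d(S^\circ)$. So the integral over $\lambda>0$ is at most $\max_Sd(S)-d(S^\circ)$. Replacing $d$ by $-d$, the integral over $\lambda<0$ is at most $d(S^\circ)-\min_Sd(S)$. The two bounds add up to $\|d\|_1$.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $f$ be submodular and $d=\bar d+\sigma G$, where $\bar d\in[-1,1]^n$, $0<\sigma\le1$, and the $G_e$ are independent.
\begin{enumerate}
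\item[(a)] If each $G_e$ has the Laplace density $\frac12e^{-|x|}$, the expected number of breakpoints is at most $2n+1+2\|\bar d\|_1/\sigma$.
\item[(b)] If each $G_e$ is a standard Gaussian, it is $O(n\sqrt{\log n}/\sigma)$.
\end{enumerate}
In both cases there are instances with $\Omega(n/\sigma)$ expected breakpoints whenever $1/n\le\sigma\le1/8$.
\end{corollary}
\begin{proof}
For (a), take $Q=\R^n$ and $h=1/\sigma$.

For (b), let $\tau=2\sqrt{\ln n}$, and let $Q$ be the box on which all $|G_e|\le\tau$. The standard Gaussian hazard rate at $x\ge0$ is at most $x+1$. So Theorem~\ref{thm:hazard} applies with $h=(\tau+1)/\sigma$, and the event $d\in Q$ contributes $O(nh)$ to $\Ex N$. Markov's inequality for $\exp\|G\|_1$ gives $\Pr(\|d\|_1>3n)\le(2e^{-3/2})^n\le2^{-n}$, so this event contributes at most $1$. Finally, each event $|G_e|>\tau$ has probability at most $2n^{-2}$. Conditioned on it, the entries are independent with densities at most $h$. Lemma~\ref{lem:main} with $L=3n$ bounds the conditional expectation of $N\cdot\one\{\|d\|_1\le3n\}$ by $O(n^{3/2}\sqrt{h\log(nh)})=O(n^2h)$. These $n$ events contribute $O(nh)$ in total.

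For the lower bound, use Lemma~\ref{lem:cut} with $m=\lfloor1/(8\sigma)\rfloor$, $p=n-m$, $\bar d_{a_i}=1$ and $\bar d_{b_j}=0$. With probability at least $7/8$ we have $\sum_j|d_{b_j}|<1$. This event is independent of the signs of the $G_e$, so $\Ex|I||J|\ge\frac78\cdot\frac p2\cdot\frac m2$.
\end{proof}

Scaling $d$ does not change $N$. So part (a) with $\bar d=0$ gives the bound $2n+1$ for a uniformly random direction on the $\ell_1$-sphere.

\section{Applying the Bounds to Line Search}\label{sec:newton}
We return to line search in $P(f)$. If $d$ has no positive entry the problem is unbounded, and we count zero iterations.

\begin{theorem}
Let $f\ge0$ be submodular with $f(\emptyset)=0$, and let $d$ be $\phi$-smooth with $\phi\ge2$. From any starting point $\lambda_0\ge\lambda^\star$, which may depend on $d$, the discrete Newton method finds $\lambda^\star$ exactly with
\[
O\bigl(\min\{n^2,\ n^{3/2}\sqrt{\phi\log n}\}\bigr)
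\]
calls to \sfm\ in expectation. There are instances with a directed cut function and $\lambda_0=1$ on which it makes $\Omega(\min\{n^2,n^{3/2}\sqrt\phi\})$ calls in expectation. Under the Laplace or Gaussian noise of Corollary~\ref{cor:noise}, the expected number of calls is $O(n/\sigma)$ or $O(n\sqrt{\log n}/\sigma)$, respectively.
\end{theorem}
\begin{proof}
Every iteration but the last finds a set of negative value at a positive parameter. That set has nonnegative value at all later iterates, so these sets are distinct. By Lemma~\ref{lem:generic}, they are almost surely pieces. Hence there are at most $N+1$ iterations. The upper bounds follow from Theorem~\ref{thm:one}, Corollary~\ref{cor:noise}, and the worst-case bound of $O(n^2)$ iterations \cite{GGJ}. The lower bound is Lemma~\ref{lem:cut} together with \eqref{eq:lowsmall}, applied with $\min\{\phi,n\}$ in place of $\phi$.
\end{proof}

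The method of Eisner and Severance \cite{ES} computes a one-parameter envelope with $O(N)$ minimizations. So for a $\phi$-smooth direction with arbitrary signs, the entire envelope \eqref{eq:env} can be computed with $O(n^{3/2}\sqrt{\phi\log(n\phi)})$ calls to \sfm\ in expectation, whatever the values of $f$.

\end{document}
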